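\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sc}{\mathbb S}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\LL}{\mathcal L}
\newcommand{\HH}{\mathcal H}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\spanl}{span}
\DeclareMathOperator{\Diag}{Diag}

\title{Worst-Case Eigenvalues and Solution Size for Spectrahedra}
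\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Facial reduction of a spectrahedron requires deciding which eigenvalues of a
relative interior point are zero. We determine how many digits this takes, up to
a constant in the exponent. Consider $m$ independent equations with $L$-bit
integer coefficients on positive semidefinite matrices of order $n$. Let
$t=n(n+1)/2>m$ and $D=\binom tm$. Every nonempty spectrahedron of this kind has a
relative interior point whose positive eigenvalues lie in $[2^{-h},2^h]$, where
$h=n^{O(1)}LD$, and its rank can be read from one point of a log-determinant
path. Our main result is a converse. If $m$ and $t-m$ exceed an absolute constant
and $L$ exceeds a fixed power of $n$, there is a strictly feasible instance in
which every feasible matrix has an eigenvalue at most $2^{-LD^c}$, and another in
which every feasible matrix has norm at least $2^{LD^c}$. Here $c>0$ is absolute.
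This closes the gap between the Porkolab--Khachiyan bound and the known examples.
For data of polynomial length the worst case is $2^{\Theta(n^2)}$ digits, whereas
Khachiyan's example gives $2^{\Theta(n)}$. Matrix completion problems of
singularity degree one already require $2^{\Omega(n^2/\log^2n)}$ digits.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A \emph{spectrahedron} is a set of the form
\[
\F=\F(\A,b):=\{X\in\Sc^n_+:\A(X)=b\},
\]
where $\Sc^n_+$ is the cone of positive semidefinite (PSD) matrices in the space
$\Sc^n$ of real symmetric matrices, $\A:\Sc^n\to\R^m$ is linear, and $b\in\R^m$.
These are the feasible sets of semidefinite programs. When $\F$ contains no
positive definite matrix, \emph{facial reduction} \cite{BW} restores strict
feasibility by passing to the smallest face of $\Sc^n_+$ that contains $\F$. Any
relative interior point of $\F$ determines that face.

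Sremac, Woerdeman and Wolkowicz \cite{SWW} obtain such a point, for bounded $\F$,
as the limit of a path $X(\alpha)$ of determinant maximizers as
$\alpha\searrow0$. Facial reduction then comes down to one decision: which
eigenvalues of $X(\alpha)$ tend to zero? They observe that a small positive
eigenvalue of the limit makes this decision difficult, and they leave open how to
treat eigenvalues of ambiguous size. The rates at which eigenvalues vanish are
studied in \cite{SWW2} through Sturm's singularity degree \cite{Sturm}, and
related results for the central path appear in \cite{MT,BM}. A rate alone does
not say when the asymptotic behaviour begins. We therefore consider the following
problem.

\begin{problem}\label{prob:main}
Let $\A$ and $b$ have $L$-bit integer coefficients. How small, and how large, can
the data force the positive eigenvalues of a relative interior point to be? How
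small must $\alpha$ be before a threshold separates the vanishing eigenvalues of
$X(\alpha)$ from the others?
\end{problem}

The classical upper bound is due to Porkolab and Khachiyan \cite{PK}. A nonempty
spectrahedron contains a point with $\log\|X\|\le Ln^{O(\min\{m,n^2\})}$. See
\cite{EITT} for a recent explicit bound on isolated optimal solutions. The
classical lower bound is Khachiyan's system $x_{j+1}\ge x_j^2$, which gives
$\log\|X\|\ge L2^{\Omega(\min\{m,n\})}$; see \cite{PK,PT}. It spends one diagonal
block on each squaring, and the simulation of arithmetic circuits in \cite{TV}
likewise proceeds gate by gate. Pataki and Touzov \cite{PT} show that hierarchies
of Khachiyan's type occur widely. The length of their hierarchy is the
singularity degree of a dual system, so it is at most $n$. To our knowledge, no
example with more than $L2^{O(n)}$ digits was known.

Our main contribution is to show that these examples are far from the worst case.
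Put $t=n(n+1)/2$ and $D=\binom tm$, and let the $m<t$ equations be independent.
\begin{enumerate}
\item Every nonempty $\F$ has a relative interior point with all positive
eigenvalues in $[2^{-h},2^h]$, where $h=n^{O(1)}LD$. A threshold identifies its
rank once $\log(1/\alpha)\ge n^{O(1)}LD^2$ (Theorem~\ref{thm:upper}).
\item Suppose that $\min\{m,t-m\}\ge C$ and $L\ge n^C$. Then there are strictly
feasible instances that force an eigenvalue to be at most $2^{-LD^c}$, and others
that force an eigenvalue to be at least $2^{LD^c}$. No threshold identifies the
rank on all instances while $0\le\log(1/\alpha)\le LD^c$
(Theorem~\ref{thm:main} and Corollary~\ref{cor:path}).
\item With coefficients of only $O(\log n)$ bits, the number of digits can be
$2^{\Omega(n^2)}$ (Theorem~\ref{thm:dense}). For PSD matrix completion it can be
$2^{\Omega(n^2/\log^2n)}$ (Theorem~\ref{thm:completion}).
\end{enumerate}
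Here $c,C>0$ are absolute constants. In the range of item 2, each question of
Problem~\ref{prob:main} thus has the answer $LD^{\Theta(1)}$ digits. In
particular, for fixed $\varepsilon>0$ and $C\le m\le n^{2-\varepsilon}$, the bound
of \cite{PK} is optimal up to the constant in its exponent.

The lower bounds rest on two constructions. First, one product of two matrices of
order $O(s)$, with its output fed back into its input, performs $s^2$
\emph{consecutive} squarings. Second, this nonconvex feedback equation can be
enforced by a linear matrix inequality of order $O(s)$. The arrangement in the
first step is inspired by the arithmetic progressions of Ruzsa and Szemer\'edi
\cite{RS} and by Strassen's degeneration of matrix multiplication to quadratically
many scalar products \cite{Strassen}.

Section~\ref{sec:prelim} collects background, and Section~\ref{sec:upper} proves
the upper bound. The two constructions are given in Section~\ref{sec:products}
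and are turned into extremal instances in Section~\ref{sec:instances}.
Section~\ref{sec:completion} treats matrix completion.

\section{Notation and Background}\label{sec:prelim}

We use the inner product $\langle X,Y\rangle=\trace(X^TY)$, the Frobenius norm
$\|\cdot\|_F$, and the spectral norm $\|\cdot\|_2$. The eigenvalues of
$X\in\Sc^n$ are $\lambda_1(X)\ge\dots\ge\lambda_n(X)$, and $e_k(X)$ is their $k$th
elementary symmetric function, with $e_0=1$. Block diagonal matrices are written
with $\oplus$, and logarithms are to base $2$. The letters $c,C$ denote positive
absolute constants that may differ between statements. All implied constants are
absolute. We set
\[
t=t(n):=\frac{n(n+1)}2,\qquad D:=\binom tm,\qquad
(\A(X))_i=\langle S_i,X\rangle .
\]

\begin{assump}\label{assump}
We have $1\le m<t$, the map $\A$ is surjective, and $\F\ne\emptyset$. The entries
of $S_1,\dots,S_m\in\Sc^n$ and of $b$ are integers of absolute value at most
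$2^L$, where $L\ge1$.
\end{assump}

Under this assumption $2\le n\le D\le2^t$. A finite family of rational numbers has
\emph{height at most $H$} if it can be written over a common denominator using
integers of absolute value at most $H$.

Let $r$ be the maximum rank over $\F$. The matrices of rank $r$ in $\F$ form its
relative interior, $\relint(\F)$. We call $\F$ \emph{strictly feasible} if $r=n$;
this is the case of singularity degree zero. The singularity degree is one if
$r<n$ and some $\A^*(y)\succeq0$ with $b^Ty=0$ has rank $n-r$.

We use two standard facts. By Schur complements, $W\succeq Y^TY$ is equivalent to
the linear matrix inequality (LMI)
\begin{equation}\label{eq:schur}
\begin{bmatrix}I&Y\\Y^T&W\end{bmatrix}\succeq0 .
\end{equation}
Also, if a subspace $\LL\subseteq\Sc^n$ meets $\Sc^n_+$ only at $0$, then
$\LL^\perp$ contains a positive definite matrix; see \cite[Lemma 3.2]{SWW}.

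\subsection{The Parametric Path}

Set $\epsilon=0$ if $\F$ is bounded and $\epsilon=1$ otherwise. For $\alpha>0$ let
\begin{equation}\label{eq:path}
X(\alpha):=\arg\max\{\log\det X-\epsilon\trace X:\
\A(X)=b+\alpha\A(I),\ X\succ0\}.
\end{equation}
For bounded $\F$ this is the path of \cite{SWW}.

\begin{lemma}\label{lem:path}
Under Assumption~\ref{assump}, $X(\alpha)$ is the unique feasible point of
\eqref{eq:path} whose inverse lies in $\epsilon I+\range(\A^*)$. It converges to a
point $\bar X\in\relint(\F)$ as $\alpha\searrow0$.
\end{lemma}

\begin{proof}
For $\epsilon=0$ see \cite[Theorems 3.4, 3.10 and 3.12]{SWW}. Let $\epsilon=1$ and
$\hat X\in\relint(\F)$. The point $\hat X+\alpha I$ is feasible, and the objective
is strictly concave with compact superlevel sets. This gives the first statement.
Since $X(\alpha)^{-1}-I$ is orthogonal to $\hat X+\alpha I-X(\alpha)$, we have
\[
\langle X(\alpha)^{-1},\hat X+\alpha I\rangle+\trace X(\alpha)
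=n+n\alpha+\trace\hat X .
\]
For $\alpha\le1$ it follows that $X(\alpha)$ is bounded and that
$\hat X\preceq(2n+\trace\hat X)X(\alpha)$. A bounded semialgebraic curve has a
limit. This limit lies in $\F$ and has rank at least $r$.
\end{proof}

\section{An Eigenvalue Gap on the Parametric Path}\label{sec:upper}

Assumption~\ref{assump} holds throughout this section. The path solves $t$
bilinear equations in two groups of $t-m$ and $m$ unknowns, and $D$ is the
B\'ezout number of such a system. We need a bound on coefficients as well as
degrees. We obtain both by counting monomials, as in Wooley's treatment of
nonsingular solutions \cite{Wooley}.

\subsection{An Equation for the Path}

We use Siegel's lemma \cite[Lemma 2.9.1]{BG} in the following form. A system of
$N_2$ homogeneous linear equations in $N_1\ge2N_2$ unknowns, with integer
coefficients bounded by $B\ge1$, has a nonzero integer solution bounded by $N_1B$.
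For a polynomial $R$, let $\|R\|_1$ be the sum of the absolute values of its
coefficients.

\begin{lemma}\label{lem:poly}
Let $J:=18D$ and $1\le k\le n$. The path is continuous, and there is a nonzero
$R\in\Z[\alpha,w]$ with $\deg_wR\le J$ and $\log\|R\|_1\le n^{O(1)}LD$ such that
$R(\alpha,e_k(X(\alpha)))=0$ for all $\alpha>0$.
\end{lemma}

\begin{proof}
By Cramer's rule there are a solution $A_0$ of $\A(X)=b$ and a basis
$A_1,\dots,A_{t-m}$ of $\nul(\A)$ whose entries have height at most
$2^{n^{O(1)}L}$. Let $\kappa$ be the common denominator, and put
\[
X=A_0+\alpha I+\sum_ix_iA_i,\qquad Z=\epsilon I+\A^*(y).
\]
Let $f=(f_1,\dots,f_t)$ list the upper triangular entries of $\kappa(XZ+ZX-2I)$,
and let $g=e_k(\kappa X)$. These are integer polynomials in $(\alpha,x,y)$ of norm
at most $2^{n^{O(1)}L}$. If $X\succ0$, then $f=0$ is equivalent to $Z=X^{-1}$. By
Lemma~\ref{lem:path}, these equations describe the path.

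The Jacobian of $f$ with respect to $(x,y)$ is nonsingular on the path. To see
this, work in an eigenbasis of $X(\alpha)$. A null vector satisfies
\[
(\lambda_i^{-1}+\lambda_j^{-1})\,dX_{ij}+(\lambda_i+\lambda_j)\,dZ_{ij}=0
\quad\text{for all }i,j,\qquad\langle dX,dZ\rangle=0,
\]
and so $dX=dZ=0$. The implicit function theorem now gives continuity.

Let $\Lambda:=t(nJ+t)$. We seek a nonzero polynomial $P(\alpha,u,w)$, with
$u=(u_1,\dots,u_t)$, such that $P(\alpha,f,g)\equiv0$. We allow the monomials
$\alpha^au^\beta w^j$ with $a<\Lambda$, $|\beta|\le\Lambda$ and $j\le J$. Their
number satisfies $N_1\ge18D\Lambda^{t+1}/t!$. After substitution, the degree is
less than $3\Lambda$ in $\alpha$, and at most $\Lambda+nJ$ in each of the groups
$x$ and $y$. So the number of linear conditions on $P$ is
\[
N_2\le3\Lambda\,\frac{(\Lambda+nJ+t)^t}{(t-m)!\,m!}
=3\Big(1+\frac1t\Big)^t\frac{D\Lambda^{t+1}}{t!}\le\frac{N_1}2 .
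\]
The coefficients of these conditions are at most $2^{n^{O(1)}L(\Lambda+J)}$, and
$\log N_1\le n^{O(1)}$. Siegel's lemma gives an integer $P\ne0$ with
$\log\|P\|_1\le n^{O(1)}LD$.

Write $P=\sum_\beta u^\beta P_\beta(\alpha,w)$, and choose $\beta$ of least total
degree with $P_\beta\ne0$. Fix $\alpha>0$. Near the path, $u=f(\alpha,x,y)$ is an
analytic change of coordinates, so $P(\alpha,u,g(u))=0$ for $u$ near $0$. The
Taylor coefficient of $u^\beta$ in this identity is $P_\beta(\alpha,g(0))$. Hence
$R(\alpha,w):=P_\beta(\alpha,\kappa^kw)$ has the required properties.
\end{proof}

\subsection{Deciding the Rank}

\begin{lemma}\label{lem:dichotomy}
Let $0\ne R\in\Z[\alpha,w]$ with $\deg_wR\le J$ and $\|R\|_1\le H$. Let
$w(\alpha)>0$ be continuous and satisfy $R(\alpha,w(\alpha))=0$ on the interval
$0<\alpha<(2H)^{-J-1}$. Then either $w(\alpha)>1/(2H)$ on the whole interval, or
$w(\alpha)\le(2H\alpha)^{1/J}$ on the whole interval. The same holds for
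$1/w(\alpha)$.
\end{lemma}

\begin{proof}
After dividing by a power of $\alpha$, we may assume that $R(0,\cdot)\ne0$.
Suppose that $w=w(\alpha)\le1/(2H)$. The lowest term of $R(0,\cdot)$ gives
$|R(0,w)|\ge w^J/2$. On the other hand,
$|R(0,w)|=|R(0,w)-R(\alpha,w)|\le H\alpha$. Thus
$w\le(2H\alpha)^{1/J}<1/(2H)$. Connectedness of the interval gives the first
claim. For the second, use the polynomial $w^JR(\alpha,1/w)$.
\end{proof}

\begin{theorem}[eigenvalue gap]\label{thm:upper}
There is a constant $C$ such that, under Assumption~\ref{assump} and with
$h:=n^CLD$, every $\alpha\in(0,2^{-54Dh}]$ satisfies
\[
2^{-h}\le\lambda_i(X(\alpha))\le2^h\quad(i\le r),\qquad
\lambda_i(X(\alpha))\le2^{-2h}\quad(i>r).
\]
In particular, the positive eigenvalues of $\bar X\in\relint(\F)$ lie in
$[2^{-h},2^h]$.
\end{theorem}

\begin{proof}
Define $H$ by $(4H)^n=2^h$. For $C$ large, $H$ bounds the norms of all the
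polynomials of Lemma~\ref{lem:poly}. We have $\alpha\le2^{-3Jh}<(2H)^{-J-1}$, so
Lemma~\ref{lem:dichotomy} applies. As $\alpha\searrow0$, the function $e_1$ stays
bounded, $e_r$ has a positive limit, and $e_{r+1}$ tends to zero if $r<n$.
Therefore
\[
e_1<2H,\qquad e_r>\frac1{2H},\qquad e_{r+1}\le(2H\alpha)^{1/J}.
\]
Since $e_r\le2^n\lambda_1\cdots\lambda_r$ and $\lambda_1\le e_1$, we get
$\lambda_r\ge(4H)^{-n}$ when $r\ge1$. When $r<n$ we also have
$e_{r+1}\ge\lambda_1\cdots\lambda_{r+1}\ge2^{-n}e_r\lambda_{r+1}$. This gives
$\lambda_{r+1}\le(4H)^n\alpha^{1/J}\le2^{-2h}$.
\end{proof}

\section{Spectrahedra from Matrix Products}\label{sec:products}

\subsection{Triangular Products}

The entries of a matrix product mix many scalar products. For repeated squaring we
do not need to separate them. It suffices that every unwanted term contain a
variable that comes later in the sequence, since such a term is negligible.

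\begin{definition}[triangular product]\label{def:product}
Let $N,d\ge2$. A \emph{triangular product} of length $N$ and degree $d$ consists
of the following rational data:
\begin{itemize}
\item linear maps $Y_l:\R^N\to\R^{n_l\times n_{l-1}}$ for $l=1,\dots,d$;
\item a matrix $E\in\R^{k\times n_d}$ made of distinct rows of the identity;
\item linear functionals $\ell_1,\dots,\ell_{N-1}$ on $\R^{k\times n_0}$;
\item a subspace $\W\subseteq\Sc^{n_0}\times\dots\times\Sc^{n_{d-1}}$, with a basis.
\end{itemize}
Writing $\Phi(z):=EY_d(z)\cdots Y_1(z)$, we require that
\begin{enumerate}
\item $\ell_j(\Phi(z))=z_j^d$ whenever $z_{j+1}=\dots=z_N=0$;
\item $\W$ contains $(I,\dots,I)$ and all tuples
$(Y_1(z)^TY_1(z),\dots,Y_d(z)^TY_d(z))$.
\end{enumerate}
\end{definition}

\begin{example}\label{ex:square}
Let $s\ge2$, $d=2$ and $N=s^2$. Index the coordinates of $z$ by the pairs
$(p,i)\in\{0,\dots,s-1\}^2$ in lexicographic order. Define
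$Y_1\in\R^{(2s-1)\times s}$ and $Y_2\in\R^{(3s-2)\times(2s-1)}$, with rows and
columns numbered from $0$, by
\[
(Y_1)_{i+p,\,i}=z_{p,i},\qquad(Y_2)_{i+2p,\,i+p}=z_{p,i},
\]
and let all other entries be zero. The entry $(Y_2Y_1)_{i+2p,\,i}$ is $z_{p,i}^2$
plus terms of the form $z_{2p-p',i'}\,z_{p',i}$ with $p'\ne p$. In each such term,
one of $p'$ and $2p-p'$ exceeds $p$. So we obtain a triangular product with $E=I$,
$\ell_{p,i}(F)=F_{i+2p,\,i}$ and $\W=\Sc^s\times\Sc^{2s-1}$.
\end{example}

For the rest of this section we fix a triangular product, a number $K\ge d$, and a
rational $\tau$ such that, for all $z$, $F$ and $j$,
\begin{equation}\label{eq:K}
\sum_l\|Y_l(z)\|_F^2\le K^2\|z\|_\infty^2,\qquad
|\ell_j(F)|\le K\|F\|_2,\qquad 0<\tau\le\frac1{16K^3}.
\end{equation}
The feedback is the affine map
\[
z(F):=\tau\,\big(1,\ell_1(F),\dots,\ell_{N-1}(F)\big),\qquad F\in\R^{k\times n_0}.
\]

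\begin{lemma}\label{lem:fixed}
There is a matrix $F^\star$ with $F^\star=\Phi(z(F^\star))$ and
$\|F^\star\|_F\le1/4$. Whenever $\|F\|_2\le1$, we have $\|Y_l(z(F))\|_F\le1/2$ and
\begin{equation}\label{eq:contraction}
\|F-F^\star\|_F\le2\,\|F-\Phi(z(F))\|_F .
\end{equation}
Moreover, the number $\omega:=z_N(F^\star)$ satisfies $0<\omega\le\tau^{d^{N-1}}$.
\end{lemma}

\begin{proof}
If $\|F\|_2\le1$, then $z(F)$ lies in the cube $\|z\|_\infty\le K\tau$. On this
cube $\|Y_l(z)\|_F\le K^2\tau\le1/2$, and so $\|\Phi(z)\|_F\le1/4$. Changing one
factor at a time gives
\begin{equation}\label{eq:lip}
\|\Phi(z)-\Phi(z')\|_F\le dK\|z-z'\|_\infty
\end{equation}
on the cube. Thus $F\mapsto\Phi(z(F))$ maps the ball $\|F\|_2\le1$ into itself,
with Lipschitz constant at most $dK^2\tau\le1/16$ in the Frobenius norm. This
yields $F^\star$ and \eqref{eq:contraction}.

Let $z=z(F^\star)$ and $\rho_j=\max_{i\ge j}|z_i|$. Then $z_1=\tau$ and
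$z_{j+1}=\tau\ell_j(\Phi(z))$. Apply \eqref{eq:lip} with
$z'=(z_1,\dots,z_j,0,\dots,0)$. By property 1 of Definition~\ref{def:product},
\begin{equation}\label{eq:crosstalk}
|z_{j+1}-\tau z_j^d|\le\tau dK^2\rho_{j+1}\le\rho_{j+1}/16\qquad(1\le j<N).
\end{equation}
For $j\le i<N$ this gives $|z_{i+1}|\le(\tau+1/16)\rho_j\le\rho_j/2$. Hence
$\rho_j=|z_j|$ for every $j$, and \eqref{eq:crosstalk} becomes
$|z_{j+1}-\tau z_j^d|\le|z_{j+1}|/16$. If $z_j>0$, it follows that
$0<z_{j+1}\le\frac{16}{15}\tau z_j^d\le z_j^d$. Induction completes the proof.
\end{proof}

\subsection{A Linear Matrix Inequality for the Fixed Point}

We now describe $F^\star$, up to a tiny error, by convex constraints. We relax the
Gram matrices $Y_l^TY_l$ and $F^TF$, and arrange that the two relaxation errors
bound each other with a total factor less than one.

Let $\sigma\in\{1,-1\}$. Abbreviate $Y_l=Y_l(z(F))$ and $z_N=z_N(F)$, which are
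affine in $F$, and put
\begin{equation}\label{eq:g}
g(F):=\frac1{4d}\|F\|_F^2-\sum_l\|Y_l\|_F^2-\sigma z_N^2 .
\end{equation}
By \eqref{eq:K}, the quadratic part of $g$ is at least
$(\frac1{4d}-K^4\tau^2-K^2\tau^2)\|F\|_F^2$, so it is positive definite. Complete
squares over the rationals, and write each of the $kn_0$ positive weights as a sum
of four rational squares. We obtain
\[
g(F)=\|G(F)\|_F^2+a(F),
\]
with a rational linear map $G:\R^{k\times n_0}\to\R^{4k\times n_0}$ and a rational
affine function $a$. Arranging these $4kn_0$ linear forms in a matrix, rather than
a column, is what keeps the order of the LMI small.

The variables are $x=(F,\Psi,W,T)$, where $\Psi,T\in\Sc^{n_0}$ and
$W=(W_1,\dots,W_d)\in\W$. The constraints are
\begin{gather}
W_l\succeq Y_l^TY_l\quad(1\le l\le d),\qquad I\succeq\Psi\succeq F^TF,\qquad
T\succeq G(F)^TG(F),\label{eq:lmi1}\\
\mathcal Q\succeq0,\label{eq:lmi2}\\
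\zeta:=\frac1{4d}\trace\Psi-\sum_l\trace W_l-\trace T-a(F)\ge0.\label{eq:lmi3}
\end{gather}
Here $\mathcal Q$ is the following quadratic form in $v=(v_0,\dots,v_d)$, where
$v_l\in\R^{n_l}$:
\begin{align*}
\mathcal Q(v):={}&\sum_{l=1}^d
\big(\|v_l\|^2-2v_l^TY_lv_{l-1}+v_{l-1}^TW_lv_{l-1}\big)\\
&-\frac1{2d}\big(\|Ev_d\|^2-2(Ev_d)^TFv_0+v_0^T\Psi v_0\big).
\end{align*}
Its matrix is affine in $x$. By \eqref{eq:schur}, the constraints together form
one block diagonal LMI
\[
M_\sigma(x)\succeq0,
\]
whose last diagonal entry is $\zeta$. It has order $O(n_0+\dots+n_d)$, and it has
$kn_0+2t(n_0)+\dim\W$ scalar variables.

\begin{theorem}\label{thm:lmi}
Let $\omega$ be as in Lemma~\ref{lem:fixed}.
\begin{enumerate}
\item For either sign, $M_\sigma(x)-M_\sigma(0)\succeq0$ only if $x=0$.
\item There is a point $x^\circ$ with $M_1(x^\circ)\succ0$ whose components
$F,\Psi,W_l,T$ have spectral norm at most $1$. Every solution of $M_1(x)\succeq0$
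has $\zeta\le4\omega^2$.
\item The inequality $M_{-1}(x)\succeq0$ has no solution, but
$M_{-1}(x^\star)\succeq-\omega^2I$ for some $x^\star$.
\end{enumerate}
\end{theorem}

\begin{proof}
For item 1, delete the constant terms. The blocks for $I\succeq\Psi\succeq F^TF$
then force $F=0$ and $\Psi=0$. The other blocks of \eqref{eq:lmi1} give
$W_l\succeq0$ and $T\succeq0$, and \eqref{eq:lmi3} makes these zero.

For the remaining items put
\[
\Delta_l=W_l-Y_l^TY_l,\quad\Gamma=\Psi-F^TF,\quad\Xi=T-G(F)^TG(F),\quad
\delta=\sum_l\trace\Delta_l .
\]
By the definition of $\mathcal Q$ and by \eqref{eq:g},
\begin{align}
\mathcal Q(v)&=\sum_l\big(\|v_l-Y_lv_{l-1}\|^2+v_{l-1}^T\Delta_lv_{l-1}\big)
-\frac1{2d}\big(\|Ev_d-Fv_0\|^2+v_0^T\Gamma v_0\big),\label{eq:Q}\\
\zeta&=\sigma z_N^2+\frac1{4d}\trace\Gamma-\delta-\trace\Xi.\label{eq:zeta}
\end{align}

Suppose first that $M_\sigma(x)\succeq0$. Then $\Delta_l,\Gamma,\Xi\succeq0$ and
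$\|F\|_2\le1$, so $\|Y_l\|_2\le1$. In \eqref{eq:Q} take $v_l=Y_l\cdots Y_1v_0$, and
sum over $v_0$ in an orthonormal basis. This gives
\begin{equation}\label{eq:key}
\|\Phi(z(F))-F\|_F^2+\trace\Gamma\le2d\,\delta .
\end{equation}
Substituting in \eqref{eq:zeta}, we find
\begin{equation}\label{eq:close}
0\le\zeta\le\sigma z_N^2-\delta/2 .
\end{equation}
If $\sigma=-1$, then $\delta=0$ and $z_N=0$. Now \eqref{eq:key} and
\eqref{eq:contraction} give $F=F^\star$, so $z_N=\omega>0$, a contradiction. If
$\sigma=1$, then $\delta\le2z_N^2$, and the same two inequalities give
\[
|z_N-\omega|\le K\tau\|F-F^\star\|_F\le4K\tau\sqrt d\,|z_N|\le|z_N|/2 .
\]
Hence $|z_N|\le2\omega$, and $\zeta\le4\omega^2$ by \eqref{eq:close}.

It remains to construct $x^\circ$ and $x^\star$. Take $F=F^\star$, and let each of
$\Delta_l,\Gamma,\Xi$ equal $\eta I$ for a small $\eta\ge0$. Then $W\in\W$ by
property 2 of Definition~\ref{def:product}. The telescoping identity
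\[
Ev_d-F^\star v_0=\sum_lEY_d\cdots Y_{l+1}(v_l-Y_lv_{l-1})
\]
gives $\|Ev_d-F^\star v_0\|^2\le d\sum_l\|v_l-Y_lv_{l-1}\|^2$. Therefore
\[
\mathcal Q(v)\ge\frac12\sum_l\|v_l-Y_lv_{l-1}\|^2+\frac\eta2\|v_0\|^2 .
\]
So \eqref{eq:lmi1} and \eqref{eq:lmi2} hold, and they hold strictly for small
$\eta>0$. At $\eta=0$ we have $\zeta=\sigma\omega^2$. For $\sigma=-1$ the choice
$\eta=0$ gives $x^\star$. For $\sigma=1$ any sufficiently small $\eta>0$ gives
$x^\circ$. The norm bounds follow from $\|Y_l\|_F\le1/2$ and
$\|G(F^\star)\|_F\le\|F^\star\|_F\le1/4$.
\end{proof}

\section{Generating Extremal Instances}\label{sec:instances}

The inequality $M_1\succeq0$ yields spectrahedra of small dimension. The
infeasibility certificates of $M_{-1}\succeq0$ yield spectrahedra with few
equations.

\begin{prop}\label{prop:embed}
Suppose that $M_{\pm1}$ have order $\nu$, have $q$ variables, and have coefficients
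of height at most $H$. Let $n\ge10\nu$ and $\min\{m,t-m\}\ge q+3$. Then there are
strictly feasible spectrahedra $\F,\F'\subseteq\Sc^n$, each given by $m$
independent equations with integer coefficients, such that $\F$ is bounded and
\[
\lambda_n(X)\le4\omega^2\quad(X\in\F),\qquad
\lambda_1(X)\ge\frac1{4\omega^2}\quad(X\in\F').
\]
The coefficients have absolute value at most $2H$ if $m\le t/2$, and at most
$(qH)^{O(q)}$ otherwise.
\end{prop}

\begin{proof}
Call a position $(i,j)$ \emph{spare} if $i<j$ and $\nu+1<j<n$. There are
$t(n-2)-t(\nu)\ge t/2$ spare positions.

Suppose that $m\le t/2$. Let $\LL\subseteq\Sc^{\nu+1}$ be the span of all matrices
$M_{-1}(x)\oplus1$. By items 1 and 3 of Theorem~\ref{thm:lmi}, it has dimension
$q+1$ and meets the PSD cone only at $0$. So $\LL^\perp$ contains a positive
definite matrix. Let $X'$ be the leading block of $X$ of order $\nu+1$. We impose
\[
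X'\in\LL^\perp,\qquad\sum_{i<n}X_{ii}=1,\qquad
X_{ij}=0\ \text{ at $m-q-3$ spare positions}.
\]
For $\F$ we add $X_{nn}=1$, and for $\F'$ we add $X_{\nu+1,n}=1$ instead. Each
system has $m$ independent equations. Each has a positive definite solution, where
for $\F'$ we take $X_{nn}$ large. The set $\F$ is bounded. Every PSD solution of
either system satisfies
\[
0=\langle X',M_{-1}(x^\star)\oplus1\rangle\ge X_{\nu+1,\nu+1}-\omega^2 .
\]
Thus $\lambda_n(X)\le\omega^2$. On $\F'$ a $2\times2$ minor gives
$X_{nn}\ge\omega^{-2}$.

Now suppose that $m>t/2$. Take the affine space of matrices $M_1(x)\oplus I$, and
release the entries at $t-m-q$ spare positions. Let $\F$ be its intersection with
$\Sc^n_+$. For $\F'$ release one spare position fewer, release $X_{nn}$, and set
$X_{\nu n}=1$. Both affine spaces have dimension $t-m$. By items 1 and 2 of
Theorem~\ref{thm:lmi}, both sets are strictly feasible, $\F$ is bounded, and
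$X_{\nu\nu}\le4\omega^2$ on both. The eigenvalue bounds follow as before. To
obtain equations, solve for $x$ in terms of $q$ entries of $M_1(x)$ by Cramer's
rule and substitute in the other entries. The coefficients that arise are
$(qH)^{O(q)}$.
\end{proof}

\subsection{Instances with Small Coefficients}\label{sec:small}

In Example~\ref{ex:square} we may take $K=2s$ and $\tau=1/(128s^3)$. Then
\[
g(F)=\sum_{i,j}\Big(\frac\tau4\Big)^2\big(2\tau^{-2}-16\kappa_{ij}\big)F_{ij}^2
-2\tau^2,\qquad\kappa_{ij}\in\{0,1,2,3\}.
\]
Write each of the four integers $2\tau^{-2}-16\kappa$ as a sum of four squares.
Every entry of $G(F)$ is then a multiple of a single entry of $F$. Use matrix
entries as coordinates on $\W$. Then $M_{\pm1}$ have order $O(s)$, have $O(s^2)$
variables, and have $O(s^2)$ nonzero coefficients. These coefficients take $O(1)$
distinct values and have height $s^{O(1)}$. By Lemma~\ref{lem:fixed},
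\begin{equation}\label{eq:tiny}
4\omega^2\le2^{-2^{s^2}}.
\end{equation}

\begin{theorem}\label{thm:dense}
For all sufficiently large $n$ there are strictly feasible spectrahedra
$\F,\F'\subseteq\Sc^n$, with integer data of absolute value at most $n^C$, such
that $\F$ is bounded and
\[
\lambda_n(X)\le2^{-2^{cn^2}}\quad(X\in\F),\qquad
\|X\|_2\ge2^{2^{cn^2}}\quad(X\in\F').
\]
\end{theorem}

\begin{proof}
Take $s=\lfloor c_0n\rfloor$ for a small constant $c_0>0$, and take
$m=\lfloor t/2\rfloor$. Apply Proposition~\ref{prop:embed} and \eqref{eq:tiny}.
\end{proof}

\subsection{Products of Higher Degree}

When $\min\{m,t-m\}$ is much smaller than $n^2$, squaring is not enough. We must
use $d$th powers, and the number of variables must not grow with $d$. So the Gram
matrices of all $d$ factors have to lie in one small subspace $\W$. We achieve
this by restricting a single element of a twisted group algebra to $d$ different
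subspaces. The idea of encoding a twisted product of bivariate polynomials as a
matrix product is known from computer algebra; compare \cite{vdH}.

\begin{lemma}\label{lem:twisted}
For all $s,d\ge2$ there is a triangular product of length $s^2$ and degree $d$ with
\[
n_0=2s,\qquad k\le4s,\qquad n_l\le4d^2s,\qquad\dim\W\le8s^2,
\]
whose data have height at most $2^{(sd)^{O(1)}}$.
\end{lemma}

\begin{proof}
Let $\theta=(3+4\sqrt{-1})/5$. It has modulus one, and it is not a root of unity
because it is not an algebraic integer. Consider the complex Hilbert space with
orthonormal basis $\mathbf e_{j,u}$, where $j\in\Z$ and $u\in\Z/d\Z$. Define unitary
operators by
\[
U\mathbf e_{j,u}=\mathbf e_{j+1,u},\qquad
V\mathbf e_{j,u}=\theta^j\mathbf e_{j,u+1}.
\]
They satisfy $VU=\theta UV$. Index $z\in\R^{s^2}$ by $\{0,\dots,s-1\}^2$ in
lexicographic order, and set
\[
Y(z):=\sum_{p,i=0}^{s-1}z_{p,i}\,U^pV^i .
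\]
Let $\HH_0=\spanl\{\mathbf e_{dj,0}:0\le j<s\}$, and for $1\le l\le d$ let
\[
\HH_l=\spanl\{\mathbf e_{j,u}:0\le j\le(d+l)(s-1),\ u\in\Z/d\Z\}.
\]
Then $Y(z)$ maps $\HH_{l-1}$ into $\HH_l$. Let $Y_l(z)$ be this restriction, and
let $E$ select the coordinates of $\mathbf e_{dj,0}$ for $0\le j\le2(s-1)$. We
regard all these spaces as real spaces of twice the dimension, so that adjoints
become transposes. The bounds on $n_0$, $k$ and $n_l$ follow.

The operator $Y(z)^*Y(z)$ is a Hermitian element of the complex span of the
operators $B=U^pV^i$ with $|p|,|i|<s$. It is therefore a real combination of the
operators $B+B^*$ and $\sqrt{-1}\,(B-B^*)$, and so is the identity. There are at
most $8s^2$ such operators. Compress each one to $\HH_0,\dots,\HH_{d-1}$. Let $\W$
be the real span of the resulting tuples, with a basis chosen among them. Since
$Y_l(z)^TY_l(z)$ is the compression of $Y(z)^*Y(z)$ to $\HH_{l-1}$, property 2 of
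Definition~\ref{def:product} holds.

For property 1, use the commutation rule to expand
$Y(z)^d=\sum_{p,i}\gamma_{p,i}(z)U^pV^i$. The coefficient $\gamma_{p,i}$ is a sum
over sequences of index pairs $a_1,\dots,a_d$ with sum $(p,i)$. Each sequence
contributes a power of $\theta$ times $z_{a_1}\cdots z_{a_d}$. The lexicographic
order is compatible with addition. So if $a_1+\dots+a_d=da$ and no $a_l$ exceeds
$a$, then every $a_l$ equals $a$. Hence there is an integer $\chi(a)=O(d^2s^2)$
such that
\[
\gamma_{da}(z)=\theta^{\chi(a)}z_a^d
\quad\text{whenever $z_{a'}=0$ for all $a'>a$.}
\]
It remains to recover $\gamma_{da}$ from $\Phi(z)$. For $0\le p,j<s$, the
coordinate of $\mathbf e_{d(j+p),0}$ in $Y(z)^d\mathbf e_{dj,0}$ is
\[
\sum_{i=0}^{s-1}\gamma_{dp,di}(z)\,\theta^{d^2ij},
\]
because the second index returns to $0$ only for powers of $V$ divisible by $d$.
The real and imaginary parts of these numbers are entries of $\Phi(z)$. For fixed
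$p$ we have a Vandermonde system with the distinct nodes $\theta^{d^2i}$.
Inverting it expresses $\operatorname{Re}(\theta^{-\chi(a)}\gamma_{da}(z))$ as
$\ell_a(\Phi(z))$ for a rational linear functional $\ell_a$. All exponents of
$\theta$ and all dimensions are polynomial in $s$ and $d$, so Cramer's rule gives
the height bound.
\end{proof}

\subsection{The Lower Bound for General $n$ and $m$}

\begin{theorem}[main theorem]\label{thm:main}
There are constants $c,C>0$ with the following property. If $\min\{m,t-m\}\ge C$
and $L\ge n^C$, then there are strictly feasible spectrahedra $\F$ and $\F'$
satisfying Assumption~\ref{assump} such that $\F$ is bounded and
\[
\lambda_n(X)\le2^{-LD^c}\quad(X\in\F),\qquad
\|X\|_2\ge2^{LD^c}\quad(X\in\F').
\]
\end{theorem}

\begin{proof}
Let $\mu=\min\{m,t-m\}\le n^2$. For a small constant $c_0>0$, put
\[
s=\lfloor c_0\sqrt\mu\rfloor,\qquad d=\big\lceil2(n/\sqrt\mu)^{1/3}\big\rceil .
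\]
Then $d\ge2$ and $d^3s\le27c_0n$. For the product of Lemma~\ref{lem:twisted}, the
inequalities $M_{\pm1}$ have order $\nu=O(d^3s)$ and $q=O(s^2)$ variables. Fix
$c_0$ so that $10\nu\le n$ and $q\le\mu/2$. Taking $C$ large then makes $s$ as
large as we need, and Proposition~\ref{prop:embed} applies.

Let $\tau=2^{-B}$ for a positive integer $B$. In \eqref{eq:K} we can take
$\log K\le(sd)^{O(1)}$. The coefficients of $g$ have height at most
$2^{(sd)^{O(1)}B}$. So do those of $G$, because completing squares produces ratios
of minors, and hence so do those of $M_{\pm1}$. There is therefore a constant
$C_1$ with two properties. First, \eqref{eq:K} holds when $B\ge(sd)^{C_1}$. Second,
the integer data in Proposition~\ref{prop:embed} are at most $2^{(sd)^{C_1}B}$ in
absolute value. Choose $B=\lfloor L/(sd)^{C_1}\rfloor$. This is admissible for
large $C$, since $sd\le n$ and $L\ge n^C$.

By Lemma~\ref{lem:fixed}, $4\omega^2\le\tau^{d^{s^2-1}}$. For large $s$ we obtain
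\[
\log\frac1{4\omega^2}\ge\frac{L\,d^{s^2-1}}{2(sd)^{C_1}}\ge L\,d^{s^2/2}
\ge L\,d^{\,c_0^2\mu/8}.
\]
Finally, $D=\binom t\mu\le(3n^2/\mu)^\mu\le d^{6\mu}$. The theorem follows with
$c=c_0^2/48$.
\end{proof}

For fixed $m\ge C$ we have $D=n^{\Theta(m)}$. Consequently no algorithm can write
out a feasible matrix in positional notation in time $f(m)(nL)^{O(1)}$, for any
function $f$, even when the input is strictly feasible.

We can now answer the second question of Problem~\ref{prob:main}. Call a number
$\vartheta$ a \emph{rank threshold} for $(n,m,L,\alpha)$ if, for every bounded
instance satisfying Assumption~\ref{assump}, exactly $r$ eigenvalues of $X(\alpha)$
exceed $\vartheta$.

\begin{corollary}\label{cor:path}
A rank threshold exists whenever $0<\alpha\le2^{-n^CLD^2}$. Under the hypotheses of
Theorem~\ref{thm:main}, none exists when $2^{-LD^c}\le\alpha\le1$.
\end{corollary}

\begin{proof}
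The first statement follows from Theorem~\ref{thm:upper}. For the second, take the
bounded instance $\F$ of Theorem~\ref{thm:main}, for which $r=n$. If
$\lambda_n(X(\alpha))\ge\alpha$, then $X(\alpha)-\alpha I\in\F$. Hence
$\lambda_n(X(\alpha))\le\alpha+2^{-LD^c}\le2\alpha$, and so $\vartheta<2\alpha$.

Now take the equations $X_{11}+3X_{22}=0$ and $\sum_{i\ge3}X_{ii}=n-2$. Add any
$m-2$ of the $t-3$ equations $X_{ij}=0$ for $i<j$ and $X_{ii}=X_{i+1,i+1}$ for
$3\le i<n$. This instance is bounded and has $r=n-2$. By Lemma~\ref{lem:path},
\[
X(\alpha)=\Diag(2\alpha,\ 2\alpha/3,\ 1+\alpha,\dots,1+\alpha).
\]
Thus $\vartheta\ge\lambda_{n-1}(X(\alpha))=2\alpha$, a contradiction.
\end{proof}

\section{An Application to PSD Completions}\label{sec:completion}

In a PSD completion problem every equation prescribes a single entry, and we
require the whole diagonal to be prescribed. Such problems can have singularity
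degree linear in $n$ \cite{Tanigawa}. We show that the behaviour of
Theorem~\ref{thm:dense} occurs, up to logarithmic factors in the top exponent,
already at singularity degree one.

Spending a new row on each of the $\Theta(s^2)$ linear relations in
Section~\ref{sec:small} would lose the quadratic gain. We impose the relations in
parallel instead. The tool is the permutation network of Bene\v s \cite{Benes}:
every permutation of $\{0,1\}^\kappa$ is a product of $2\kappa-1$ permutations,
each of which alters only one coordinate, this coordinate being fixed for that
factor.

\begin{theorem}\label{thm:completion}
For all sufficiently large $n$ there is a partial symmetric matrix of order $n$,
with prescribed diagonal and with integer entries of absolute value at most $n^C$,
that has the following properties. Its set of PSD completions is nonempty and has
singularity degree one. Every completion of maximum rank has a positive eigenvalue
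at most $2^{-2^{cn^2/\log^2n}}$.
\end{theorem}

\begin{proof}
Take $M_1$ from Section~\ref{sec:small} and $x^\circ$ from Theorem~\ref{thm:lmi}.
Choose an integer $\beta=s^{O(1)}$ with $M_1(x^\circ)\prec\beta I$. Consider the
linear system
\begin{equation}\label{eq:B}
B=I-M_1(x)/\beta
\end{equation}
in $x$ and the entries of $B$. At $x^\circ$ we have $\|B\|_2<1$. Any solution with
$\|B\|_2\le1$ has $M_1(x)\succeq0$, and then the last diagonal entry gives
$\|B\|_2\ge1-4\omega^2$.

\emph{Step 1: storing the unknowns in arrays.}
By introducing partial sums, we rewrite \eqref{eq:B} as $O(s^2)$ equations
$c_1\xi_1+c_2\xi_2+c_3\xi_3=c_0$, each in at most three unknowns. Only $O(1)$
distinct quadruples $(c_0,\dots,c_3)$ occur. Let $p=O(s)$ be a sufficiently large
power of two, and assign to each equation its own position in a $p\times p$ array.
The matrices $Z_1,Z_2,Z_3\in\R^{p\times p}$ hold, at that position, the values
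$\eta\xi_1,\eta\xi_2,\eta\xi_3$. A fourth matrix $Z_4$ holds $\eta B$ in its leading
block. Unused entries are zero. Put $V_0=Z_1\oplus Z_2\oplus Z_3\oplus Z_4$. We
choose the integer $1/\eta=s^{O(1)}$ so that $\|V_0\|_F<1$ at $x^\circ$.

Entries of $V_0$ that hold the same unknown must agree. This says that $V_0$ is
invariant under a certain permutation of its $16p^2$ positions. Write the positions
in binary and factor this permutation by the theorem of Bene\v s. Introduce
matrices $V_1,\dots,V_\rho$, where $\rho=O(\log s)$, for the successive
rearrangements, and require $V_\rho=V_0$. At some positions $V_i$ agrees with
$V_{i-1}$. At all other positions it agrees with the matrix obtained from $V_{i-1}$
by flipping one fixed bit of the row index or of the column index.

\emph{Step 2: grouping the equations.}
Let $Y=B\oplus V_0\oplus\dots\oplus V_\rho$, a matrix of order $O(s\log s)$. Some of
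our conditions say that an entry of $Y$ is zero. The others fall into $O(\log s)$
families of the form
\begin{equation}\label{eq:family}
\sum_ic_i\,Y^{(i)}_{\pi_i(a),\,\pi_i'(a')}=c_0\qquad\text{for }(a,a')\in\Omega .
\end{equation}
Here the sum runs over at most three disjoint diagonal blocks $Y^{(i)}$ of $Y$, the
indices $a,a'$ take $O(s)$ values, and $\pi_i,\pi_i'$ are maps of indices. The
entries of $Y$ between different blocks vanish. So the left side of
\eqref{eq:family} equals $u_a^TYv_{a'}$, where
\[
u_a=\sum_ic_i\,\mathbf e^{(i)}_{\pi_i(a)},\qquad
v_{a'}=\sum_i\mathbf e^{(i)}_{\pi_i'(a')},
\]
and the $\mathbf e^{(i)}_j$ are the coordinate vectors of the block $Y^{(i)}$. Let
$P$ consist of the identity matrix followed by the columns $u_a$ of all families.
Form $Q$ in the same way from the $v_{a'}$. Both matrices have $O(s\log s)$
columns. Every condition on $Y$ now prescribes a single entry of $P^TYQ$.

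\emph{Step 3: the partial matrix.}
Prescribe two diagonal blocks to be $P^TP$ and $Q^TQ$. In the off-diagonal block,
prescribe the entries of $P^TYQ$ found in Step 2. Let $R=P\oplus Q$, which has full
row rank. Every PSD completion vanishes on $\nul(R)=\nul(P)\oplus\nul(Q)$. The
completions are therefore exactly the matrices
\[
X=R^T\begin{bmatrix}I&Y\\Y^T&I\end{bmatrix}R
\]
for which $\|Y\|_2\le1$ and $Y$ satisfies our conditions. The point $x^\circ$ gives
such a $Y$ with $\|Y\|_2<1$. So the maximum rank $r$ is the number of rows of $R$.

The orthogonal projector onto $\nul(R)$ is nonzero, is supported on the two
prescribed diagonal blocks, and is orthogonal to every completion. Its rank is
complementary to $r$, so the singularity degree is one. Every completion satisfies
\[
\lambda_r(X)\le\|R\|_2^2\,(1-\|Y\|_2)\le\|R\|_2^2\,(1-\|B\|_2)\le s^{O(1)}\omega^2 .
\]
Finally, take $s=\lfloor c_0n/\log n\rfloor$ for a small constant $c_0>0$. Multiply
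the partial matrix by a common denominator of size $s^{O(1)}$, and pad it to order
$n$ by a direct sum with a fully prescribed identity. The theorem follows from
\eqref{eq:tiny}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have considered three quantities: the number of digits needed to resolve the
positive eigenvalues of a relative interior point, the number needed to write down
a feasible point, and the value of $\log(1/\alpha)$ at which a threshold decides the
rank. Under the hypotheses of Theorem~\ref{thm:main}, the worst case of each is
$L\binom tm^{\Theta(1)}$. The extremal instances are strictly feasible. An
eigenvalue that remains below $2\alpha$ over an enormous range of $\alpha$ can
therefore still have a positive limit, and a small singularity degree offers no
protection against this.

Two questions remain. The first is the exact power of $\binom tm$, and whether the
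worst case is governed more precisely by the algebraic degree of semidefinite
programming \cite{NRS}. The second is whether the factor $\log^2n$ can be removed
from Theorem~\ref{thm:completion}.

\begin{thebibliography}{99}

\bibitem{BM}
S.~Basu and A.~Mohammad-Nezhad.
On the central path of semidefinite optimization: degree and worst-case convergence
rate. {\em SIAM J. Appl. Algebra Geom.}, 6, 2022. arXiv:2105.06630.

\bibitem{Benes}
V.E. Bene\v s.
{\em Mathematical Theory of Connecting Networks and Telephone Traffic}.
Academic Press, 1965.

\bibitem{BG}
E.~Bombieri and W.~Gubler.
{\em Heights in Diophantine Geometry}. Cambridge University Press, 2006.

\bibitem{BW}
J.M. Borwein and H.~Wolkowicz.
Regularizing the abstract convex program.
{\em J. Math. Anal. Appl.}, 83:495--530, 1981.

\bibitem{EITT}
J.~Elliott, C.~Ickstadt, T.~Theobald, and E.~Tsigaridas.
On the equivalence of semidefinite programming and zero-sum semidefinite games.
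arXiv:2604.22495, 2026.

\bibitem{vdH}
J.~van der Hoeven.
FFT-like multiplication of linear differential operators.
{\em J. Symbolic Comput.}, 33:123--127, 2002.

\bibitem{MT}
A.~Mohammad-Nezhad and T.~Terlaky.
On the identification of the optimal partition for semidefinite optimization.
{\em INFOR}, 58, 2020.

\bibitem{NRS}
J.~Nie, K.~Ranestad, and B.~Sturmfels.
The algebraic degree of semidefinite programming.
{\em Math. Program.}, 122:379--405, 2010.

\bibitem{PT}
G.~Pataki and A.~Touzov.
How do exponential size solutions arise in semidefinite programming?
{\em SIAM J. Optim.}, 34, 2024.

\bibitem{PK}
L.~Porkolab and L.~Khachiyan.
On the complexity of semidefinite programs.
{\em J. Global Optim.}, 10:351--365, 1997.

\bibitem{RS}
I.Z. Ruzsa and E.~Szemer\'edi.
Triple systems with no six points carrying three triangles.
In {\em Combinatorics (Keszthely, 1976), Vol.~II}, pages 939--945.
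North-Holland, 1978.

\bibitem{SWW}
S.~Sremac, H.J. Woerdeman, and H.~Wolkowicz.
Complete facial reduction in one step for spectrahedra. arXiv:1710.07410, 2017.

\bibitem{SWW2}
S.~Sremac, H.J. Woerdeman, and H.~Wolkowicz.
Error bounds and singularity degree in semidefinite programming.
{\em SIAM J. Optim.}, 31, 2021. arXiv:1908.04357.

\bibitem{Strassen}
V.~Strassen.
Relative bilinear complexity and matrix multiplication.
{\em J. Reine Angew. Math.}, 375/376:406--443, 1987.

\bibitem{Sturm}
J.F. Sturm.
Error bounds for linear matrix inequalities.
{\em SIAM J. Optim.}, 10:1228--1248, 2000.

\bibitem{Tanigawa}
S.~Tanigawa.
Singularity degree of the positive semidefinite matrix completion problem.
{\em SIAM J. Optim.}, 27, 2017. arXiv:1603.09586.

\bibitem{TV}
S.P. Tarasov and M.N. Vyalyi.
Semidefinite programming and arithmetic circuit evaluation.
{\em Discrete Appl. Math.}, 156:2070--2078, 2008.

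\bibitem{Wooley}
T.D. Wooley.
A note on simultaneous congruences.
{\em J. Number Theory}, 58:288--297, 1996.

\end{thebibliography}
\end{document}
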